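# A sampling theorem for arbitrary training sets, and low-noise learning curves for Gaussian processes, on locally tree-like regular expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning curves for Gaussian process regression on graphs are usually calculated by averaging over random training inputs. We ask what can be said without this average, on large locally tree-like graphs with $V$ vertices and fixed degree $d\ge3$. Suppose that the two-step random walk has no macroscopic bottleneck, as holds for random regular graphs and non-bipartite Ramanujan graphs. We prove that *every* set of $k$ vertices then resolves $\min(k,n)-\delta V$ dimensions of *every* band of $n$ consecutive Laplacian eigenvectors. Here $\delta>0$ is arbitrary, $V$ is large, and the stability constant does not depend on $V$. The condition on bottlenecks is also necessary. Under it we obtain the exact zero-noise limit of the learning curve for priors that are flat on a band, for every choice of inputs. For kernels that are non-increasing functions of the Laplacian, any noise-free training set comes within a constant factor of the best error attainable at its size once $\delta V$ suitable examples are added. For the noise-free random walk kernel we find the exact exponential rate of the typical error under random inputs, however fast the lengthscale grows with $V$. The proof shows that two extensive families of functions on the covering tree cannot be separated both in space and in frequency.

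## 1. Introduction

A central aim of learning theory is to predict the error of an inference method from the amount of data it has seen. For regression with a Gaussian process (GP) prior [1], the standard predictions of this *learning curve* are built from the spectrum of the covariance kernel [2,3]. Urry and Sollich [4,5] showed how to do better when the inputs are vertices of a sparse random graph. Their replica and cavity equations match simulations closely, including at low noise, where the spectral approximations are poor. These equations are solved numerically at a fixed kernel lengthscale, and they describe an average over independent inputs. They leave open how many degrees of freedom a set of accurate examples really determines, and how this depends on where the examples lie.

The setting is as follows. Let $G$ be a simple $d$-regular graph on $V$ vertices, with adjacency matrix $A$. Its normalised Laplacian $L=I-A/d$ has eigenvalues $\lambda_1\le\dots\le\lambda_V$ and real orthonormal eigenvectors $u_1,\dots,u_V$. The target $f$ is a centred Gaussian vector with covariance
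$$C=\sum_j c_ju_ju_j^{\rm T}.$$
An example is a value $f(x)$ corrupted by independent Gaussian noise of variance $\sigma^2\ge0$. We call $C$ *monotone* if $c_1\ge\dots\ge c_V\ge0$. The main instance is the random walk kernel [6],
$$C=(I-L/a)^p,\qquad a\ge2, \tag{1}$$
which has lengthscale $p/a$.

Examples at $k$ vertices can do no better than reveal the $k$ leading modes of $C$ [7], and in general they do much worse. On a cycle, examples that fill one half say little about the other half. Examples on alternate vertices confuse pairs of frequencies.

Sampling theory on graphs has therefore concentrated on finding good sets of inputs [8,9,10]. With a suitable input distribution, $O(n\log n)$ random examples stably determine a band of $n$ eigenvectors [11]. Minimax rates for random, designed and active sampling are compared in [12]. Statements about *all* sets of the critical size are algebraic in nature. Every minor of the Fourier matrix of prime order is non-zero, which is the basis of Tao's uncertainty principle [13], and related results hold for other eigenvector matrices [14]. They do not imply stability uniformly in $V$, as the cycle shows.

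For regular graphs, uncertainty bounds have also been derived from eigenvector delocalisation [15]. The results closest to ours in their hypotheses are quantum ergodicity [16,17] and quantum mixing [18] on expanders. These show, for instance, that most eigenvectors place their fair share of mass on any prescribed set. They do not exclude that linear combinations of order $V$ eigenvectors cancel on that set.

Our main aim is to prove that no such cancellation occurs on a macroscopic scale, beyond what counting dimensions forces. We do so for locally tree-like graphs of fixed degree $d\ge3$, under an expansion condition that we show to be necessary as well as sufficient. The result is deterministic and holds for all training sets at once, including those chosen by an adversary.

In section 2 we define the generalisation error and state the two theorems. Section 3 proves the sampling theorem by working on the covering tree. In section 4 we derive the learning curves and compare them with the eigenvalue approximation. Section 5 summarises the results and their limits. Three technical estimates are proved in the appendix.

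## 2. Learning curves

We work in the matched case, where the learner knows $C$ and $\sigma^2$. The mean squared error at a vertex $x$ is then the posterior variance $\epsilon_x$, and the generalisation error is $\epsilon=V^{-1}\sum_x\epsilon_x$. Both depend on the training inputs but not on the outputs.

Let $S$ be the set of distinct inputs and let $k=|S|$. Conditioning changes $C$ by a matrix of rank at most $k$. For monotone $C$ this gives the bound of Micchelli and Wahba [7],
$$\epsilon\ \ge\ \epsilon_*(k):=\frac1V\sum_{j>k}c_j. \tag{2}$$

A *band* is a set $J$ of consecutive indices. Write $P_J=\sum_{j\in J}u_ju_j^{\rm T}$, and let $Q_S$ be the coordinate projection onto $S$. The singular values of $Q_SP_J$ measure how well $S$ sees the band. At most $\min(|S|,|J|)$ of them are non-zero.

Throughout, $d\ge3$ is fixed and $G$ runs through a sequence with $V\to\infty$. We assume that the sequence is *locally tree-like*: for each radius, the ball of that radius is a tree around all but $o(V)$ vertices. For a vertex set $S$ put
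$$\rho=\frac{|S|}{V},\qquad \partial(S)=\frac1V\big\langle 1_S,(I-A^2/d^2)1_S\big\rangle .$$
Thus $\partial(S)$ is the probability that a two-step random walk from a uniform vertex starts in $S$ and ends outside it. Our expansion condition is the following.

**(E)** For every $\eta>0$ there is $\beta=\beta(\eta)\in(0,1]$ such that, for all large $V$,
$$\rho(1-\rho)\le\partial(S)/\beta+\eta\qquad\text{for all }S. \tag{3}$$

Condition (E) fails exactly when some subsequence carries sets with $\partial(S)\to0$ whose density converges to a limit in $(0,1)$. The typical obstructions are a bottleneck between two macroscopic parts, and a nearly bipartite structure.

If $\lambda_2,\dots,\lambda_V\in[\beta,2-\beta]$, then (3) holds even with $\eta=0$. Our hypotheses therefore hold with high probability for random regular graphs [19,20]. They also hold for explicit non-bipartite Ramanujan graphs of growing girth [21].

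The letter $K$ denotes positive constants that depend only on $d$ and may change from line to line.

**Theorem 1.** *For a locally tree-like sequence of $d$-regular graphs with $d\ge3$, condition* (E) *is equivalent to the following property.*

**(U)** *For every $\delta\in(0,1)$ there is $s\in(0,1)$ such that, for all large $V$, every set $S$ and every band $J$, the matrix $Q_SP_J$ has at least*
$$\min(|S|,|J|)-\delta V$$
*singular values that are at least $s$.*

*Under* (E) *one can take $s=\exp(-K\beta^{-2}\delta^{-6})$, with $\beta=\beta(\delta/800)$.*

In other words, every submatrix of the eigenvector matrix with arbitrary rows and consecutive columns has nearly full numerical rank. The consequence for learning is that the error after $k$ distinct inputs is governed by the kernel eigenvalues near index $k$. We set $c_j=0$ for $j>V$.

**Theorem 2.** *Take a sequence as in Theorem 1 that satisfies* (E)*, and fix $\delta\in(0,1)$. There is a constant $K_\delta$, depending only on $d$, $\delta$ and the function $\beta$, with the following property. Let $V$ be large and $m=\lceil\delta V\rceil$. For every monotone kernel, every $\sigma^2\ge0$ and every training set with $k$ distinct inputs:*

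*(a) All but at most $\delta V$ of the unsampled vertices have $\epsilon_x\ge c_{k+m}/K_\delta$.*

*(b) After further examples at $m$ distinct uniformly random vertices, the expected number of vertices with $\epsilon_x>K_\delta(c_{k+1}+\sigma^2)$ is at most $\delta V$.*

*(c) After further examples at $m$ suitably chosen vertices, $\epsilon\le K_\delta(\epsilon_*(k)+\sigma^2)$.*

Neither $K_\delta$ nor the required size of $V$ depends on the kernel. In particular, the lengthscale in (1) may exceed the diameter of the graph.

## 3. Covering tree analysis

If (U) fails, there are two extensive families of functions with disjoint spectra and nearly disjoint supports. Every diagonal operator then couples them only weakly. We test this with the indicator of a half-tree. That operator couples different frequencies through a Cauchy kernel, whose singular values decay at most exponentially. We will show that, after a rescaling, the two families feel all but boundedly many of these singular values, which gives a contradiction.

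Several ingredients have precedents. Finite-rank commutators were used to exclude zero divisors in [22,23]. Lemma 4 below is related to Rădulescu's analysis of radial operators on free groups [24] and to the non-backtracking method of [17]. Lemma 5 uses Gaussian rounding in the manner of [25]. Lemma 6 adapts the isotropic rescaling of Barthe and Forster [26,27].

### 3.1. Operators on the tree

Let $T$ be the universal cover of $G$, with one tree for each component. Let $\mathcal M$ be the algebra of bounded operators on $\ell^2(T)$ that preserve each tree and commute with its deck transformations. For $X\in\mathcal M$ put $\tau(X)=V^{-1}\sum_xX_{xx}$, summing over one lift of each vertex of $G$.

Then $\mathcal M$ is a von Neumann algebra with faithful trace $\tau$. The *dimension* of the range of a projection $X\in\mathcal M$ is $\tau(X)$. We use three standard facts [28]:

- An operator of $\mathcal M$ that is bounded below on such a subspace preserves its dimension.
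- The operators $Y^*Y$ and $YY^*$ have the same spectral distribution.
- Intersecting with a subspace of dimension $1-\eta$ lowers the dimension by at most $\eta$.

Put $q=d-1$ and $H=A/(2\sqrt q)$. On $T$ the spectrum of $H$ is $[-1,1]$. For vertices at distance $n$ and bounded Borel $g$ one has $g(H)_{xy}=\int g\varphi_n\,d\mu$. Here, with $t=\cos\theta$, the Kesten–McKay measure and the spherical functions are [20,29]
$$d\mu=\frac{2dq\sqrt{1-t^2}}{\pi(d^2-4qt^2)}\,dt,\qquad \varphi_n(t)=q^{-n/2}\Big(\cos n\theta+\frac{q-1}{q+1}\cot\theta\,\sin n\theta\Big). \tag{4}$$
The density of $\mu$ is bounded, and $|\varphi_1|\le2\sqrt q/d<1$.

For a Borel set $B\subset[-1,1]$ write $P_B=1_B(H)$, so that $\tau(P_B)=\mu(B)$. Let $Q$ be the coordinate projection onto the lift of $S$, so that $\tau(Q)=\rho$. The *profile* of a projection $X\in\mathcal M$ is the function $0\le v\le1$ defined by
$$\tau(Xg(H))=\int gv\,d\mu\qquad\text{for all bounded Borel }g.$$

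**Proposition 3.** *Let $\delta\in(0,1)$, and suppose that $G$ satisfies (3) with $\eta=\delta/400$ and some $\beta\in(0,1]$. Put $s=\exp(-K\beta^{-2}\delta^{-6})$, with $K$ sufficiently large. Then for every $S$ and every Borel set $B\subset[-1,1]$,*
$$\tau\big(1_{[s^2,1]}(QP_BQ)\big)\ge\min(\rho,\mu(B))-\delta .$$

Until the end of section 3.3 we fix these $\delta$, $\eta$ and $\beta$, and put $\gamma=\delta/4$. Let $\Omega$ be the symmetric interval with $\mu(\Omega)=1-\delta/2$. Since $\mu$ has bounded density, $\sin^2\theta\ge\delta/K$ on $\Omega$.

### 3.2. The view from one edge

For a directed edge $e=(x,y)$ of $T$, write $e^-=x$ and $\bar e=(y,x)$. Define
$$b_\pm=(1_x\pm1_y)/\sqrt2,\qquad w_\pm=(1\pm\varphi_1)^{1/2}.$$
By (4), the vectors $b_\pm$ generate orthogonal cyclic subspaces for $H$, with spectral measures $w_\pm^2\mu$. Hence
$$I_e(g_+,g_-)=(g_+/w_+)(H)\,b_++(g_-/w_-)(H)\,b_-$$
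is an isometry from $\mathcal F=L^2(\mu;\mathbb C^2)$ into $\ell^2(T)$. It carries multiplication by $t$ to $H$. Also $I_{\bar e}=I_e\Sigma$, where $\Sigma={\rm diag}(1,-1)$.

Let $\chi_e$ be the indicator of the half-tree that contains $x$ when $e$ is removed. Then
$$[H,\chi_e]=\frac{1}{2\sqrt q}\,(b_+b_-^*-b_-b_+^*). \tag{5}$$
The contraction $\Gamma=I_e^*\chi_eI_e$ does not depend on $e$.

By (5), for any polynomial $g$, both $[g(H),\chi_e]$ and its adjoint have range in ${\rm ran}\,I_e$. This extends to bounded Borel $g$ by strong limits. If $B_1$ and $B_2$ are disjoint, then $P_{B_1}\chi_eP_{B_2}=[P_{B_1},\chi_e]P_{B_2}$, and therefore
$$P_{B_1}\chi_eP_{B_2}=I_e\,1_{B_1}\Gamma1_{B_2}\,I_e^*. \tag{6}$$
Between sets at positive distance, (5) is a Sylvester equation with a unique solution. There the $(+,-)$ block of $\Gamma$ has the integral kernel
$$\Gamma_{+-}(t,t')=\frac{w_+(t)\,w_-(t')}{2\sqrt q\,(t-t')}. \tag{7}$$

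Now let $X\le P_\Omega$ be a projection in $\mathcal M$, with profile $v$. Define positive contractions on $\mathcal F$ by
$$\Xi_e=I_e^*XI_e,\qquad Z_x=\frac1d\sum_{e^-=x}\Xi_e .$$
They depend only on the images of $e$ and $x$ in $G$. We write $\langle\cdot\rangle_e$ and $\langle\cdot\rangle_x$ for uniform averages over $G$.

For bounded $g,g'$, the average diagonal entry of $g(H)Xg'(H)$ is $\int gg'v\,d\mu$. Its average entry along directed edges is $\int gg'\varphi_1v\,d\mu$. So $\langle\Xi_e\rangle_e$ is unchanged when $X$ is replaced by $v(H)$, which gives
$$\langle\Xi_e\rangle_e=\langle Z_x\rangle_x=v . \tag{8}$$
Here $v$ acts on $\mathcal F$ by multiplication.

The key estimate says that neighbouring edges see the same operator, up to a bounded Hilbert–Schmidt error. It uses no expansion, and is proved in Appendix A.1.

**Lemma 4.** *For every projection $X\le P_\Omega$ in $\mathcal M$,*
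$$\big\langle\|\Xi_e-Z_{e^-}\|_{\rm HS}^2\big\rangle_e\le\Delta^2,\qquad\text{where }\Delta^2=K/\delta .$$

Expansion turns this local statement into a comparison with the average (8).

**Lemma 5.** *Put $r=\Delta/(\beta\eta)$. For every projection $X\le P_\Omega$ in $\mathcal M$ there is an edge $e$ such that*
$$\Xi_e=v+E_1+E_2,\qquad\|E_1\|_{\rm HS}\le3r,\qquad\|E_2\|\le\gamma/4,$$
*with $E_1$ and $E_2$ self-adjoint.*

*Proof.* Let $D_{xy}=\|Z_x-Z_y\|_{\rm HS}\in[0,\infty]$. For a two-step walk $x,y,x'$, consider the chain
$$Z_x,\quad\Xi_{(x,y)},\quad\Sigma Z_y\Sigma,\quad\Xi_{(x',y)},\quad Z_{x'}.$$
Since $\Xi_{\bar e}=\Sigma\Xi_e\Sigma$, Lemma 4 bounds the mean Hilbert–Schmidt length of each link by $\Delta$. Hence $D_{xx'}$ has mean at most $4\Delta$.

Take a centred Gaussian vector on the vertices of $G$ with covariance $\exp(-D_{xy}^2/r^2)$. This matrix is positive semidefinite, because it is block diagonal and each block is a Gaussian kernel on a Hilbert space. Let $S'$ be the set on which the vector is positive. Then
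$$\Pr(x\in S',\,y\notin S')=\frac1{2\pi}\arccos e^{-D_{xy}^2/r^2}.$$
This is at most $D_{xy}/(4r)$, since $\cos\vartheta\le e^{-\vartheta^2/2}$ on $[0,\pi/2]$. It is at least $1/6$ when $D_{xy}>r$.

Apply (3) to $S'$ and take expectations. The fraction of pairs $(x,y)$ with $D_{xy}>r$ is then at most $6(\Delta/(r\beta)+\eta)=12\eta$. By Markov's inequality, some edge $e$ with $e^-=x$ has both of the following properties:

- $\|\Xi_e-Z_x\|_{\rm HS}\le2\Delta\le2r$;
- $D_{xy}>r$ for at most a fraction $24\eta\le\gamma/4$ of the vertices $y$.

By (8), $\Xi_e-v=\langle\Xi_e-Z_y\rangle_y$. Let $E_1$ collect the terms with $D_{xy}\le r$, and let $E_2$ collect the others. The bounds follow, using $\|\Xi_e-Z_y\|\le1$ for $E_2$. ∎

Lemma 5 is useful only where $v$ is bounded below. A change of spectral weights achieves this (Appendix A.2).

**Lemma 6.** *Let $X_0\in\mathcal M$ be a projection and let $h_0>0$. There is a Borel function $0\le h\le h_0$ such that the projection onto $e^{h(H)}{\rm ran}\,X_0$ has a profile $v$ with*
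$$v\ge\gamma\ \text{ a.e. on }\{h<h_0\},\qquad v\le\gamma\ \text{ a.e. on }\{h>0\}.$$

Finally we need a lower bound for the Cauchy kernel (Appendix A.3). Write $s_n(Y)$ for the distance in operator norm from $Y$ to the operators of rank less than $n$.

**Lemma 7.** *If $U$ and $U'$ are disjoint Borel sets, each of $\mu$-measure at least $\gamma$, then $s_n(1_U\Gamma1_{U'})\ge(\gamma/K)^{4n}$ for all $n\ge1$.*

### 3.3. Proof of Proposition 3

Suppose that the asserted inequality fails for some $s\le1/2$. We derive a lower bound on $s$.

*Two separated subspaces.* The spectral subspace of $P_BQP_B$ below $s^2$, taken inside ${\rm ran}\,P_B$, has dimension greater than $\delta$. On it $\|Qf\|\le s\|f\|$.

Likewise there is a subspace of ${\rm ran}\,Q$, of dimension greater than $\delta$, on which $\|P_Bf\|\le s\|f\|$. Its image under $1-P_B$ has the same dimension. For $f'=(1-P_B)f$ in that image,
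$$\|(1-Q)f'\|\le\|P_Bf\|\le2s\|f'\|.$$

Intersect the first subspace and this image with ${\rm ran}\,P_\Omega$, and put $B_1=\Omega\cap B$ and $B_2=\Omega\setminus B$. We obtain projections $X_i\le P_{B_i}$ with
$$\tau(X_i)\ge2\gamma,\qquad\|X_1Q\|\le s,\qquad\|(1-Q)X_2\|\le2s.$$
Since $\chi_e=Q\chi_e+\chi_e(1-Q)$, it follows that
$$\|X_1\chi_eX_2\|\le3s\qquad\text{for every }e. \tag{9}$$

*Rescaling.* Apply Lemma 6 to $X_0=X_1+X_2$, with $h_0=\log(1/s)$. Let $X\le P_\Omega$ be the resulting projection and $v$ its profile. Then $X$ is the sum of the projections onto the two spaces $e^{h(H)}{\rm ran}\,X_i$, so
$$\int_{B_i}v\,d\mu=\tau(X_i)\ge2\gamma.$$
We have $v\le1$ everywhere and $v\le\gamma$ on $\{h>0\}$. The sets $U_i=B_i\cap\{h=0\}$ therefore have measure at least $\gamma$.

Put $\tilde\Gamma=e^{-h}1_{B_1}\Gamma1_{B_2}e^{-h}$. Since $1_{U_1}\tilde\Gamma1_{U_2}=1_{U_1}\Gamma1_{U_2}$, Lemma 7 gives
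$$s_n(\tilde\Gamma)\ge(\gamma/K)^{4n}. \tag{10}$$
Each $P_{B_i}e^{-h(H)}X$ is a contraction with range in ${\rm ran}\,X_i$. So (6) and (9) give
$$\|\Xi_e\tilde\Gamma\Xi_e\|\le3s\qquad\text{for every }e. \tag{11}$$

*Inverting $\Xi_e$.* Take the edge supplied by Lemma 5, and put $\Xi'=\Xi_e+\gamma1_{\{h=h_0\}}$. Because $e^{-h}=s$ on $\{h=h_0\}$, (11) implies $\|\Xi'\tilde\Gamma\Xi'\|\le6s$. Lemmas 5 and 6 give
$$\Xi'\ge3\gamma/4+E_1.$$
On the spectral subspace of $\Xi'$ below $\gamma/2$, the quadratic form of $E_1$ is therefore at most $-\gamma/4$. So that subspace has ordinary dimension $n_0\le144r^2/\gamma^2$.

Let $F$ be the projection onto its orthogonal complement. Then $\|F\tilde\Gamma F\|\le24s/\gamma^2$, and $\tilde\Gamma-F\tilde\Gamma F$ has rank at most $2n_0$. Taking $n=2n_0+1$ in (10), we find
$$24s/\gamma^2\ge(\gamma/K)^{4n},\qquad n\le K\beta^{-2}\delta^{-5}.$$
Hence $\log(1/s)\le K\beta^{-2}\delta^{-6}$. This is impossible if the constant in the proposition is large enough. ∎

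### 3.4. Proof of Theorem 1

Write $H_G=A/(2\sqrt q)$ for the matrix on the finite graph. The sequence is locally tree-like, so the eigenvalue distribution of $H_G$ converges to $\mu$ [20]. For an interval $B$ and a polynomial $g$ it follows that
$$V^{-1}\|1_B(H_G)-g(H_G)\|_{\rm HS}^2\to\|1_B-g\|_{L^2(\mu)}^2. \tag{12}$$
The limit can be made arbitrarily small while keeping $0\le g\le1$ on $[-d,d]$.

*(E) implies (U).* Take $s$ from Proposition 3 with tolerance $\delta/2$. Suppose that the conclusion of (U), with threshold $s/2$, fails for sets $S$ and bands $J$ along a subsequence. We may assume that the endpoints of $J$, divided by $V$, converge. Then there is an interval $B\subset[-1,1]$ with $\mu(B)=\lim|J|/V$ such that $P_J-1_B(H_G)$ has rank $o(V)$.

For a fixed polynomial $g$ and integer $l\geq1$, the diagonal entries of $(Q_Sg(H_G)Q_S)^l$ and $(Qg(H)Q)^l$ agree at all but $o(V)$ vertices. With (12) this gives
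$$V^{-1}{\rm tr}\,(Q_SP_JQ_S)^l-\tau\big((QP_BQ)^l\big)\to0 .$$
The same then holds with any continuous function on $[0,1]$ in place of the $l$-th power. Choose one that lies between $1_{[s^2,1]}$ and $1_{[s^2/4,1]}$. By Proposition 3, $Q_SP_J$ has at least $\min(|S|,|J|)-\delta V/2-o(V)$ singular values that are at least $s/2$. This is a contradiction.

*(U) implies (E).* If (E) fails, take a subsequence and sets with $|S|/V\to\rho\in(0,1)$ and $\partial(S)\to0$. We have
$$\|[Q_S,A^2/d^2]\|_{\rm HS}^2\le2V\partial(S).$$
Hence $\|[Q_S,g(H_G)]\|_{\rm HS}^2=o(V)$ for every even polynomial $g$.

Let $B$ be the symmetric interval with $\mu(B)=1/2$, and let $P=1_B(H_G)$, which projects onto a band. By (12), $\|[Q_S,P]\|_{\rm HS}^2=o(V)$. A fixed polynomial $g(H_G)$ has diagonal entry $\int g\,d\mu$ at all but $o(V)$ vertices, so (12) also gives ${\rm tr}\,Q_SP=\rho V/2+o(V)$.

Put $Y=Q_SPQ_S$. Then ${\rm tr}(Y-Y^2)=\|(1-Q_S)PQ_S\|_{\rm HS}^2=o(V)$. For any fixed $s>0$, the number of eigenvalues of $Y$ in $[s^2,1]$ is at most
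$${\rm tr}\,Y+s^{-2}\,{\rm tr}(Y-Y^2)=\rho V/2+o(V).$$
Since $\rho/2<\min(\rho,1/2)$, property (U) fails. ∎

## 4. Results

In this section the graphs are locally tree-like, $d$-regular with $d\ge3$, and satisfy (E).

### 4.1. Monotone kernels

*Proof of Theorem 2.* Take $s$ from (U) with tolerance $\delta^2/2$, and put $K_\delta=11s^{-2}$.

(a) Noise can only increase posterior variances, so we may take $\sigma=0$. Let $S'$ be any set of $m$ unsampled vertices. We have $C\ge c_{k+m}P_{\{1,\dots,k+m\}}$. By (U), the restriction of $C$ to $S\cup S'$ therefore has at least $k+m/2$ eigenvalues that are at least $s^2c_{k+m}$.

Conditioning on $S$ is a perturbation of rank at most $k$, so at least $m/2$ such eigenvalues remain. Taking the trace gives
$$\sum_{x\in S'}\epsilon_x\ge ms^2c_{k+m}/2.$$
Hence fewer than $m$ unsampled vertices have $\epsilon_x<s^2c_{k+m}/2$.

For (b) and (c) it suffices to exhibit good predictors. Use one example at each vertex of $S$, and write these data as $y=Q_Sf+\xi$. Split $P=P_{\{1,\dots,k\}}$ as $P_0+P_1$, where $P_1$ projects onto the right singular vectors of $Q_SP$ with singular value at least $s$. By (U), $P_0$ has rank $m_0\le\delta^2V/2$.

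The pseudo-inverse $W$ of $Q_SP_1$ satisfies $\|W\|\le1/s$ and $WQ_SP=P_1$. Therefore
$$f-Wy=P_0f+\zeta,\qquad\zeta=(1-WQ_S)(1-P)f-W\xi,$$
where
$$\|{\rm Cov}\,\zeta\|\le4s^{-2}(c_{k+1}+\sigma^2),\qquad{\rm tr}\,{\rm Cov}\,\zeta\le4s^{-2}V(\epsilon_*(k)+\sigma^2). \tag{13}$$

(b) The new inputs $z_1,\dots,z_m$ have posterior variance at most $\sigma^2$. Let $z_0$ be uniform among the other vertices, and put $a_i=P_01_{z_i}$. Let $\Theta$ be the orthogonal projection in $\mathbb R^{m+1}$ onto the row space of the matrix with columns $a_0,\dots,a_m$. Its trace is at most $m_0$, so exchangeability gives
$$\Pr(\Theta_{00}>1/2)\le2m_0/(m+1)\le\delta.$$

Suppose that $\Theta_{00}\le1/2$, and put $\omega_i=\Theta_{0i}/(1-\Theta_{00})$ for $i\ge1$. Then $a_0=\sum_{i\ge1}\omega_ia_i$, and $\sum_{i\geq1}\omega_i^2=\Theta_{00}/(1-\Theta_{00})\le1$. Writing the new outputs as $y_i'=f(z_i)+\xi_i'$, predict $f(z_0)$ by
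$$(Wy)(z_0)+\sum_{i\ge1}\omega_i\big(y_i'-(Wy)(z_i)\big).$$
The contribution of $P_0f$ cancels. The error is $\zeta(z_0)-\sum_i\omega_i\zeta(z_i)-\sum_i\omega_i\xi_i'$, which has variance at most $2\|{\rm Cov}\,\zeta\|+\sigma^2$. Now use (13).

(c) We use a theorem of Guruswami and Sinop [30, Theorem 1.1], stated here for Gaussian vectors. For $m\ge m_0$, one can condition on $m$ coordinates so that the remaining total variance is at most $(m+1)/(m+1-m_0)$ times the sum of the covariance eigenvalues after the largest $m_0$.

Let $C'$ be the posterior covariance given $y$. Then $C'\le{\rm Cov}(f-Wy)$, so ${\rm tr}\,(1-P_0)C'\le{\rm tr}\,{\rm Cov}\,\zeta$. This also bounds the sum of the eigenvalues of $C'$ after the largest $m_0$.

Apply the quoted theorem to a vector of fresh noisy outputs at all vertices. Its conditional covariance is $C'+\sigma^2I$, and $m_0\le m/2$. At a vertex that is not chosen, the remaining variance of the output bounds that of $f$. At a chosen vertex, $\epsilon_x\le\sigma^2$. Thus
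$$V\epsilon\le2\,{\rm tr}\,{\rm Cov}\,\zeta+3V\sigma^2,$$
and (13) completes the proof. ∎

### 4.2. Band-limited priors

**Corollary 8.** *Let $C=(V/|J|)P_J$ for bands with $|J|/V\to\alpha>0$. For any training sets with $|S|/V\to\rho$,*
$$\lim_{\sigma\to0}\ \limsup_{V\to\infty}\ \big|\epsilon-\max(1-\rho/\alpha,\,0)\big|=0 .$$

*Proof.* Counting rank as in (2) gives $\epsilon\ge1-|S|/|J|$. For the upper bound, keep one example at each vertex of $S$. Let $s_1,\dots,s_{|J|}$ be the singular values of $Q_S$ on ${\rm ran}\,P_J$. By (U),
$$\epsilon\le\frac1{|J|}\sum_j\frac{\sigma^2}{\sigma^2+s_j^2V/|J|}\le\max\Big(1-\frac{|S|}{|J|},0\Big)+\frac{\delta V}{|J|}+\frac{\sigma^2}{s^2}.$$
Let $V\to\infty$, then $\sigma\to0$, and then $\delta\to0$. ∎

There is thus a transition to perfect learning at $\rho=\alpha$. No placement of the inputs can advance or delay it.

It is instructive to compare this with the eigenvalue approximation [2]. For $N=\nu V$ independent uniform inputs it reads
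$$\epsilon=\frac1V\sum_j\frac{c_j}{1+\nu c_j/(\sigma^2+\epsilon)}.$$
For the present prior its solution tends to $\max(1-\nu/\alpha,0)$ as $\sigma\to0$. Corollary 8 gives the same expression with $\nu$ replaced by $\rho=1-e^{-\nu}$. In this limit, therefore, the entire error of the approximation comes from counting repeated inputs as new ones.

### 4.3. The random walk kernel

For $\rho\in(0,1)$ define $t_\rho$ by $\mu([t_\rho,1])=\rho$, and put
$$\Lambda(\rho)=1-\frac1a+\frac{2\sqrt{d-1}}{ad}\,t_\rho .$$
We state the result for the unnormalised kernel (1). At zero noise, the global and local normalisations of [4] simply divide $\epsilon_x$ by $V^{-1}{\rm tr}\,C$ and by $C_{xx}$ respectively.

**Corollary 9.** *Fix $a\ge2$, take $\sigma=0$, and let $p\to\infty$ at any rate as $V\to\infty$. Let $x$ be a uniformly chosen unsampled vertex.*

*(i) For any training sets with $|S|/V\to\rho\in(0,1)$, one has $\liminf\epsilon^{1/p}\ge\Lambda(\rho)$. Adding $o(V)$ suitably chosen examples achieves $\epsilon^{1/p}\to\Lambda(\rho)$. Adding a suitable number $o(V)$ of random examples achieves $\epsilon_x^{1/p}\to\Lambda(\rho)$ in probability.*

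*(ii) For $N$ independent uniform inputs with $N/V\to\nu\in(0,\infty)$, one has $\epsilon_x^{1/p}\to\Lambda(1-e^{-\nu})$ in probability.*

*Proof.* Whenever $j/V\to\rho$, we have $c_j^{1/p}=1-\lambda_j/a\to\Lambda(\rho)$. Let $\delta\to0$ so slowly that Theorem 2 applies and that $K_\delta^{1/p}$ and $\delta^{1/p}$ both tend to 1. Since $\delta c_{k+m}\le\epsilon_*(k)\le c_{k+1}$, part (i) follows from (2) and Theorem 2.

In (ii), $|S|/V\to1-e^{-\nu}$ in probability, and $S$ is uniform given its size $k$. It can therefore be coupled to contain the union of a uniform set of size $k-m$ and an independent uniform set of size $m$. Further data only reduce variances. So Theorem 2(b) gives the upper bound, and Theorem 2(a) gives the lower bound. ∎

## 5. Conclusions

Among locally tree-like graphs of fixed degree $d\ge3$, we have characterised those on which every vertex set samples every band as well as its size allows, up to $\delta V$ dimensions. They are the graphs with no macroscopic bottleneck for the two-step walk. On these graphs the zero-noise limit of the learning curve for a flat band does not depend on the design. For the noise-free random walk kernel, the exponential rate of the error is also design-independent once $o(V)$ suitable examples are added.

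Several questions remain. Our bound on $s$ is very small, and we do not know whether it can be improved to a power of $\delta$. Corollary 9(ii) concerns the typical error. We have not shown that the mean error under independent inputs has the same rate, since rare poorly sampled regions could contribute to it. At fixed noise and lengthscale, Theorem 2 gives only bounds, so it complements the replica predictions of [4] and does not replace them.

Irregular graphs are not covered, and (U) is false for sparse Erdős–Rényi graphs. To see this, let $S$ consist of the vertices of the isolated edges, and let $J$ be the lower half of the spectrum. Then $S$ has positive density, but $Q_SP_J$ has rank at most $|S|/2$. It would be interesting to know whether finitely supported eigenvectors are the only obstruction in ensembles with a general degree distribution.

## Appendix A. Details of the covering tree analysis

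### A.1. Proof of Lemma 4

*A resolvent bound.* Consider functions on the directed edges of $G$, with the inner product given by the uniform average. Let $R$ be edge reversal, let $\Pi$ average over the edges with the same initial vertex, and put $\Pi^\perp=1-\Pi$. The average over the $q$ non-backtracking successors of an edge is the contraction
$$\mathcal B=R(\Pi-q^{-1}\Pi^\perp).$$
Call $u$ *balanced* if $\Pi u=0$ or $\Pi Ru=0$. We claim that
$$|\langle u,(1-z\mathcal B)^{-1}u'\rangle|\le35\,\|u\|\,\|u'\|\qquad\text{for balanced }u,u'\text{ and }|z|<1. \tag{A.1}$$

Put $\mathcal D(f)=\|\Pi^\perp f\|+\|\Pi^\perp Rf\|$. For balanced $u$ we have $|\langle u,f\rangle|\le\|u\|\,\mathcal D(f)$.

First let $|z|=1$, and write $\ell_1=\|\Pi^\perp f\|$ and $\ell_2=\|f-z\mathcal Bf\|$. Since $q\ge2$,
$$2\,{\rm Re}\langle f,(1-z\mathcal B)f\rangle=\ell_2^2+(1-q^{-2})\ell_1^2\ge\ell_2^2+\tfrac34\ell_1^2.$$
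Also $\|\Pi^\perp\mathcal Bf\|\le\ell_1+\ell_2$ and $Rf=\mathcal Bf+(1+q^{-1})R\Pi^\perp f$. Hence $\mathcal D(f)\le\frac72\ell_1+\ell_2$. By Cauchy–Schwarz,
$$\mathcal D(f)^2\le35\,{\rm Re}\langle f,(1-z\mathcal B)f\rangle .$$
The right side is affine in $z$, so the inequality holds throughout the unit disc. For $f=(1-z\mathcal B)^{-1}u'$ it gives $\mathcal D(f)\le35\|u'\|$, which proves (A.1).

*Duality.* Let $F$ be a finite-rank projection on $\mathcal F$ whose range consists of bounded functions supported in $\Omega$. Put
$$\phi_e=F(\Xi_e-Z_{e^-})F,\qquad\|\phi\|^2=\big\langle\|\phi_e\|_{\rm HS}^2\big\rangle_e,\qquad Y=\sum_eI_e\phi_eI_e^*,$$
where the sum runs over the directed edges of $T$.

The operator $Y$ is a finite sum of terms $g(H)Y'g'(H)$, with $g,g'$ bounded and with $Y'\in\mathcal M$ supported on pairs of vertices at distance at most one. So $Y$ is a self-adjoint element of $\mathcal M$. Since $\Pi\phi=0$,
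$$d\,\|\phi\|^2=d\,\langle{\rm tr}\,\Xi_e\phi_e\rangle_e=\tau(XY)\le\tau(Y^2)^{1/2}. \tag{A.2}$$

Set $\psi_e=\phi_e+\Sigma\phi_{\bar e}\Sigma$. Then $I_e\psi_eI_e^*$ is unchanged by reversing $e$, and $Y$ is its sum over undirected edges.

An ordered pair of distinct undirected edges of one tree has a unique orientation $e,e'$ for which $e'$ follows $e$ after some number $l\ge1$ of non-backtracking steps. The four distances between their endpoints are $l-1$, $l$, $l$ and $l+1$. By (4), $I_e^*I_{e'}$ is therefore multiplication by a $2\times2$ matrix of the form
$$M_l(t)=q^{-l/2}\big(e^{il\theta}M(t)+e^{-il\theta}\,\overline{M(t)}\big),\qquad\|M(t)\|\le K/\sin\theta. \tag{A.3}$$
Each edge has $q^l$ successors after $l$ steps. Hence
$$\tau(Y^2)=\frac d2\|\psi\|^2+d\sum_{l\ge1}q^l\,\big\langle{\rm tr}\big[\psi_e\,M_l\,(\mathcal B^l\psi)_e\,M_l^*\big]\big\rangle_e. \tag{A.4}$$

This series converges absolutely. Indeed, the contribution of $e'$ is a finite sum of products of two matrix elements of bounded functions of $H$, and each factor is square summable over $e'$. We may therefore insert a factor $z_0^l$ and let $z_0\uparrow1$.

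Write the traces in (A.4) as integrals of kernels over $(t,t')\in\Omega^2$, and substitute (A.3). The powers of $q$ cancel. For fixed $(t,t')$, the sum over $l$ becomes a combination of boundedly many expressions
$$\big\langle u,[(1-z\mathcal B)^{-1}-1]u'\big\rangle,\qquad z=z_0e^{i(\pm\theta\pm\theta')}.$$
Here $u$ and $u'$ are entries of $\phi(t,t')$ or their reversals, so they are balanced. The coefficients are bounded by $K/(\sin\theta\sin\theta')\le K/\delta$.

Applying (A.1) and integrating gives $\tau(Y^2)\le K\delta^{-1}\|\phi\|^2$. With (A.2) this yields $\|\phi\|^2\le K/\delta$. Finally let $F$ increase to $1_\Omega$, and use $\Xi_e=1_\Omega\Xi_e1_\Omega$. ∎

### A.2. Proof of Lemma 6

We write $h$ for $h(H)$ inside operators. On the set $\{0\le h\le h_0\}\subset L^2(\mu)$ define
$$\Phi(h)=\tfrac12\tau(\log Y_h)-\gamma\int h\,d\mu,\qquad Y_h=X_0e^{2h}X_0+1-X_0 .$$
The projection onto $e^h\,{\rm ran}\,X_0$ is $X=e^hX_0Y_h^{-1}X_0e^h$. Let $v$ be its profile.

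The derivative of $\tau(\log Y)$ is $\tau(Y^{-1}\dot Y)$. So the first derivative of $\Phi$ in a bounded real direction $g$ is
$$\tau(Xg)-\gamma\int g\,d\mu=\int(v-\gamma)g\,d\mu .$$
The second derivative is $2\tau(Xg(1-X)g)\ge0$.

Thus $\Phi$ is convex and Lipschitz on a closed, bounded, convex subset of $L^2(\mu)$, and it attains its minimum. If $v<\gamma$ on a subset of $\{h<h_0\}$ of positive measure, raising $h$ slightly there lowers $\Phi$. If $v>\gamma$ on a subset of $\{h>0\}$ of positive measure, lowering $h$ slightly there lowers $\Phi$. A minimiser therefore has both stated properties. ∎

### A.3. Proof of Lemma 7

By comparing the medians of $U$ and $U'$, we find a point $t_*$ and subsets of $U$ and $U'$, each of measure $\gamma/2$, that lie on opposite sides of $t_*$. Put $l=2n$. Cut each subset into $2l$ consecutive pieces of measure $\gamma/(4l)$. Counting outwards from $t_*$, keep the even-numbered pieces, and call them $U_1,\dots,U_l$ and $U_1',\dots,U_l'$.

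Since $\mu$ has bounded density, the two families are at positive distance from each other. Within either family, pieces $i$ and $j$ are at distance at least $\gamma|i-j|/(Kl)$.

Let $O$ be the $l\times l$ matrix of $\Gamma_{+-}$ between the normalised indicators of these pieces. By multilinearity, $\det O$ equals $(\gamma/4l)^l$ times the average of $\det[\Gamma_{+-}(t_i,t_j')]$ over $t_i\in U_i$ and $t_j'\in U_j'$. The weights $w_\pm$ in (7) are bounded below, and Cauchy's determinant
$$\det\Big[\frac1{t_i-t_j'}\Big]=\frac{\prod_{i<j}(t_j-t_i)(t_i'-t_j')}{\prod_{i,j}(t_i-t_j')}$$
has constant sign on the region of averaging.

We have $|t_i-t_j'|\le2$, and
$$\prod_{i<j}\frac{j-i}{l}=\prod_{j=1}^{l-1}\frac{j!}{l^j}\ge e^{-l^2}.$$
Together these give $|\det O|\ge(\gamma/K)^{l^2}$.

All singular values of $O$ are at most 1, so $|\det O|\le s_n(O)^{n}$. Hence $s_n(O)\ge(\gamma/K)^{4n}$. Since $O$ is a compression of $1_U\Gamma1_{U'}$, the lemma follows. ∎
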